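# Finite-sample validity of the generalized Wendland covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Wendland model with smoothness $\kappa>-1/2$ is valid in $\mathbb R^d$, $d\ge2$, exactly when its shape parameter satisfies $\mu\ge(d+1)/2+\kappa$. We determine how far this bound can be lowered if positive semidefiniteness is only required on every set of $n$ sites. For fixed $\kappa$, the smallest admissible $\mu\ge1$ has exact order $\min\{d,\log n\}$. If $d\ge75(\log n)^3$ and $n\to\infty$, it is asymptotic to $\gamma^{-1}\log n$, where $\gamma=\sqrt2-\frac12-\log(1+2^{-1/2})$. For fixed $d\ge2$, it lies below the classical bound by an amount asymptotic to $(d-1)(d-1+2\kappa)\log2/(4\log n)$. For $-1/2<\kappa\le0$, the explicit condition $\mu\ge5.2\log n+11$ is sufficient in every dimension.

**Keywords and phrases:** Compact support, Hermite polynomials, high dimension, positive semidefinite matrices, sparse matrices.

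## 1. Introduction

Likelihood inference, kriging and simulation for a Gaussian random field (RF) all use the covariance model through one object: the covariance matrix at finitely many sites. Compactly supported models make this matrix sparse. Among them, the generalized Wendland ($\mathcal{GW}$) model [23, 11, 24] is of particular interest, because its smoothness varies continuously and the Matérn model is one of its limits [4].

The model has a smoothness parameter $\kappa$ and a shape parameter $\mu$. For $\kappa\ge0$, it is valid in $\mathbb R^d$ if and only if $\mu\ge(d+1)/2+\kappa$ [11, 24]. Bevilacqua, Emery and Faouzi [5] extended this characterization, for $d\ge2$, to all $\kappa>-1/2$. Their condition for $d=1$ is different, and its necessity is listed as an open problem in [3]; that case is not used here. The growth of the bound with $d$ is a drawback in computer experiments and machine learning, since the support radius needed for a given Matérn scale is roughly proportional to $\mu$. Some growth is unavoidable: by Schoenberg's theorem [19], no continuous compactly supported correlation is valid in all dimensions.

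However, the necessity of the bound is proved spectrally, and so involves arbitrarily many sites. For a given number $n$ of arbitrarily placed sites, the only improvement that we know of is to replace $d$ by $\min\{d,n-1\}$, which bounds the dimension of their affine span.

Finite configurations on which invalid models fail have long been exhibited in geostatistics [1], and [12] shows that such models can produce arbitrarily many negative eigenvalues. Positivity for matrices of a fixed size has mainly been studied for entrywise transforms of positive semidefinite matrices [14, 2]. Closest to our method are the lower bounds for Schur products of Vybíral [22] and Khare [15]. To our knowledge, none of these works gives the number of sites needed to make a $\mathcal{GW}$ matrix indefinite.

This paper addresses that question. We show that $d$ can be replaced by a multiple of $\log n$, with no assumption on the spacing of the sites, and by nothing of smaller order. We find the best multiple when the dimension is large. In a fixed dimension we find the exact first-order gain over the condition of [5].

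Section 2 recalls the $\mathcal{GW}$ model and defines its finite-sample threshold. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2. The generalized Wendland correlation model

Let $\Phi_{d,n}$ be the class of continuous $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=1$ such that the matrix $[\phi(\|\boldsymbol s_i-\boldsymbol s_j\|)]_{i,j=1}^n$ is positive semidefinite for all $\boldsymbol s_1,\dots,\boldsymbol s_n\in\mathbb R^d$. The usual class of isotropic correlation functions is $\Phi_d=\bigcap_n\Phi_{d,n}$. Throughout, $d\ge2$, $n\ge2$, $\kappa>-1/2$, logarithms are natural, and
$$\nu=\kappa+\tfrac12,\qquad \lambda=\tfrac{d+1}2+\kappa>1 .$$

For $\mu\ge1$ and $\beta>0$, the model is $\mathcal{GW}_{\kappa,\mu,\beta}(x)=\phi_\mu(x/\beta)$, where $\phi_\mu=0$ on $[1,\infty)$ and
$$\phi_\mu(x)=\frac1{B(2\nu,\mu)}\int_x^1(u^2-x^2)^\kappa(1-u)^{\mu-1}\,du,\qquad 0\le x<1. \tag{2.1}$$
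This form is given in [6] for $\kappa>0$. By analytic continuation in $\kappa$, it agrees with the hypergeometric definition of [5] for all $\kappa>-1/2$. The substitution $u^2=x^2+v$ shows that $\phi_\mu$ is continuous and nonincreasing. Its Fourier transform in $\mathbb R^d$ is a positive multiple of
$$f_\mu(z)=\frac{\Gamma(\mu)}{\Gamma(2\lambda+\mu)}\,{}_1F_2\Big(\lambda;\lambda+\frac\mu2,\lambda+\frac{\mu+1}2;-\frac{z^2}4\Big),\qquad z\ge0, \tag{2.2}$$
and $\phi_\mu\in\Phi_d$ if and only if $\mu\ge\lambda$ [24, 5].

The class $\Phi_{d,n}$ is invariant under rescaling, so $\beta$ plays no role. By (2.1), $\phi_\mu(x)=\mathbb E(1-x^2/U^2)_+^\kappa$ with $U\sim\mathrm{Beta}(2\nu,\mu)$, where $w_+^\kappa=0$ for $w\le0$. If $\mu'>\mu$ and $Y\sim\mathrm{Beta}(2\nu+\mu,\mu'-\mu)$ is independent of $U$, then $UY\sim\mathrm{Beta}(2\nu,\mu')$. Hence $\phi_{\mu'}(x)=\mathbb E\,\phi_\mu(x/Y)$, and membership in $\Phi_{d,n}$ is preserved when $\mu$ increases. By continuity in $\mu$, there is a number $\mu_{d,n}=\mu_{d,n}(\kappa)\in[1,\lambda]$ such that, for $\mu\ge1$,
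$$\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_{d,n}\iff\mu\ge\mu_{d,n}.$$
This threshold is nondecreasing in $d$ and in $n$. The characterization in [5] says that $\mu_{d,n}\to\lambda$ as $n\to\infty$.

## 3. Validity conditions for a given number of sites

### 3.1. A dimension-free condition

**Theorem 1.** *Let $m\ge\nu+10$ be an integer such that*
$$20\,\nu\,m^{\nu-3/4}\,n\le(2/\sqrt e)^m .$$
*Then $\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_{d,n}$ for every $\mu\ge m+1$ and every $d$. In particular, if $-1/2<\kappa\le0$, it suffices that*
$$\mu\ge5.2\log n+11. \tag{3.1}$$

Table 1 evaluates (3.1). The second sample size is that of the precipitation data analyzed in [5].

**Table 1.** *Values of $\mu$ that are sufficient in every dimension when $-1/2<\kappa\le0$.*

| $n$ | $10^3$ | $7352$ | $10^6$ | $10^9$ |
|---|---|---|---|---|
| sufficient $\mu$ | 47 | 58 | 83 | 119 |
| smaller than $\lambda$ once $d\ge$ | 94 | 116 | 166 | 238 |

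The next result shows that Theorem 1 and the condition $\mu\ge\lambda$ together give the right order for all $d$ and $n$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\kappa$, such that for all $d,n\ge2$:*

1. $\mu_{d,n}\ge\dfrac d2-C-\dfrac{Cd^2}{\log n}$;
2. $c\min\{d,\log n\}\le\mu_{d,n}\le C\min\{d,\log n\}$.

In particular, $\mu_{d,n}\sim d/2$ when $d\to\infty$ with $d=o(\log n)$.

The reparameterized model of [4, 5] with Matérn scale $\beta$ has support radius $\beta\{\Gamma(\mu+2\nu)/\Gamma(\mu)\}^{1/(2\nu)}=\beta(\mu+O(1))$. The shortest radius that it allows for $n$ arbitrary sites therefore has order $\beta\min\{d,\log n\}$.

### 3.2. The sharp constant in high dimension

Define
$$\gamma=\int_0^1\frac{y\sqrt{2-y^2}}{1+y}\,dy=\sqrt2-\frac12-\log\Big(1+\frac1{\sqrt2}\Big)=0.3794\ldots,\qquad \gamma^{-1}=2.635\ldots \tag{3.2}$$

**Theorem 3.** *There are constants $C$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$:*

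1. $\mu_{d,n}\le\gamma^{-1}\log n+C(\log n)^{1/3}\log\log n$ *for every $d\ge2$;*
2. $\mu_{d,n}\ge\gamma^{-1}\log n-C(\log n)^{2/3}\log\log n$ *for every $d\ge75(\log n)^3$.*

The leading term does not depend on the smoothness. The proof writes $\phi_\mu$, up to an exponentially small remainder, as a mixture of Gaussian correlations whose weight involves a Hermite polynomial. This weight is positive beyond the largest zero. A configuration of $n$ sites can favor the negative part by a factor of about $n$ at most, and $\gamma$ measures the cost of isolating that part.

### 3.3. The sharp correction in fixed dimension

**Theorem 4.** *Fix $d\ge2$ and $\kappa>-1/2$, and put $A=\frac14(d-1)(d-1+2\kappa)\log2$. Then*
$$\mu_{d,n}=\frac{d+1}2+\kappa-\frac{A+o(1)}{\log n},\qquad n\to\infty .$$
*Equivalently, as $\varepsilon\downarrow0$, the smallest set of sites in $\mathbb R^d$ on which $\mathcal{GW}_{\kappa,\lambda-\varepsilon,\beta}$ is not positive semidefinite has $\exp\{(A+o(1))/\varepsilon\}$ elements.*

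Thus the condition $\mu\ge\lambda$ is not necessary for any finite $n$, but in low dimension little can be gained. In the plane, $A=\frac12\nu\log2$, which is smallest for the rough models introduced in [5].

## 4. Conclusions

For a given number of sites, the validity threshold of the $\mathcal{GW}$ model is governed by the smaller of $d$ and $\log n$. We have identified its leading term when $d=o(\log n)$ and when $d\ge75(\log n)^3$, and its second term when $d$ is fixed. Between these two ranges only the order is determined. The case where $d$ is proportional to $\log n$ is a natural next question.

A model with $\mu_{d,n}\le\mu<\lambda$ does not define an RF on all of $\mathbb R^d$. It defines mutually consistent Gaussian distributions on all sets of at most $n$ sites. In applications, $n$ must count the observation sites together with the sites that are predicted or simulated jointly.

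## Appendix A

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$ unless stated otherwise. For $g\in L^1(\mathbb R^d)$ and bounded $k$, we write
$$\tilde g(\boldsymbol z)=\int e^{i\boldsymbol z\cdot\boldsymbol s}g(\boldsymbol s)\,d\boldsymbol s,\qquad Q_k(g)=\iint k(\boldsymbol s-\boldsymbol s')g(\boldsymbol s)\overline{g(\boldsymbol s')}\,d\boldsymbol s\,d\boldsymbol s'.$$
Radial functions are identified with their profiles.

### A.1. Two inequalities for finite sets of sites

The first inequality is a classical sampling argument.

**Lemma 1.** *Let $k:\mathbb R^d\to\mathbb C$ be bounded and continuous, with $[k(\boldsymbol s_i-\boldsymbol s_j)]$ positive semidefinite for every choice of $n$ sites. Then $Q_k(g)\ge-k(\boldsymbol 0)\|g\|_1^2/(n-1)$ for all $g\in L^1(\mathbb R^d)$.*

*Proof.* Assume $\|g\|_1=1$. Draw the sites independently with density $|g|$, and use the weights $g(\boldsymbol s_i)/|g(\boldsymbol s_i)|$. The quadratic form is nonnegative and has expectation $nk(\boldsymbol 0)+n(n-1)Q_k(g)$. ∎

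The second inequality removes the dimension. Its case $t=0$ follows from [22], and the comparison of the trace norm with the Frobenius norm is in the spirit of [22, 15].

**Lemma 2.** *Let $\boldsymbol s_1,\dots,\boldsymbol s_n\in\mathbb R^d$, $a_1,\dots,a_n\in\mathbb R$ and $\Sigma(t)=\sum_{i,j}a_ia_je^{-t\|\boldsymbol s_i-\boldsymbol s_j\|^2}$. If $K>0$ and $t\in\mathbb C$ satisfy $|t|^2\le K\operatorname{Re}t$, then*
$$|\Sigma(t)|\le n\,\Sigma(K).$$

*Proof.* By rescaling, take $K=1$, so that $|1-2t|\le1$. Put $\boldsymbol z_{ij}=(\boldsymbol s_i,\boldsymbol s_j)\in\mathbb R^{2d}$. In the Hilbert space $\bigoplus_{k\ge0}(\mathbb C^{2d})^{\otimes k}$, consider the vectors
$$v_{ij}=e^{-\|\boldsymbol z_{ij}\|^2/2}\bigoplus_{k\ge0}\frac{\boldsymbol z_{ij}^{\otimes k}}{\sqrt{k!}} .$$
Their Gram matrix is $M\otimes M$, where $M_{ij}=e^{-\|\boldsymbol s_i-\boldsymbol s_j\|^2/2}$. Hence the self-adjoint operator $\varrho=\sum_{i,j}a_ia_jv_{ij}v_{ij}^*$ has the same nonzero eigenvalues as $N\otimes N$, where $N=M^{1/2}\operatorname{diag}(a)M^{1/2}$. Since $N$ has size $n$, the trace norm of $\varrho$ is
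$$(\operatorname{tr}|N|)^2\le n\operatorname{tr}N^2=n\sum_{i,j}a_ia_jM_{ij}^2=n\,\Sigma(1).$$

The matrix
$$W=I_{2d}-t\begin{pmatrix}I_d&-I_d\\-I_d&I_d\end{pmatrix}$$
is normal with eigenvalues $1$ and $1-2t$. So $\mathcal W=\bigoplus_kW^{\otimes k}$ is a contraction. Moreover,
$$v_{ij}^*\mathcal Wv_{ij}=\exp\{\boldsymbol z_{ij}^\top(W-I_{2d})\boldsymbol z_{ij}\}=e^{-t\|\boldsymbol s_i-\boldsymbol s_j\|^2}.$$
Therefore $|\Sigma(t)|=|\operatorname{tr}(\varrho\mathcal W)|\le n\Sigma(1)$. ∎

### A.2. A Hermite representation

Let $m\ge2$ be an integer, let $H_m(x)=2^m\pi^{-1/2}\int_{\mathbb R}(x+iw)^me^{-w^2}dw$ be the Hermite polynomial, and set
$$p_m(T)=H_m(\sqrt{mT})\big/(2\sqrt{mT})^m .$$

**Lemma 3.** *For all $x\ge0$,*
$$C_m\,\phi_{m+1}(x)=\int_1^\infty T^{-\nu-1}p_m(T)e^{-mTx^2}dT+\operatorname{Re}\int_0^\infty q_m(y)e^{-m(1+iy)x^2}dy, \tag{A.1}$$
*where $C_m=2\sqrt\pi\,m^\nu B(2\nu,m+1)/\Gamma(\kappa+1)\le C$, and $q_m$ is a function, not depending on $x$, such that*
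$$|q_m(y)|\le3(1+y^2)^{-\nu/2}\{2(1+y+y^2)\}^{-m/2}. \tag{A.2}$$

*Proof.* For $v\in\mathbb R$, let $F(v)=\int_0^1(u^2-v)_+^\kappa(1-u)^mdu$. For $\operatorname{Re}t>0$,
$$\int_{\mathbb R}e^{tv}F(v)\,dv=\Gamma(\kappa+1)\,t^{-\kappa-1}L(t),\qquad L(t)=\int_0^1e^{tu^2}(1-u)^mdu .$$

Take $t=mT$, where $T=1+iy=|T|e^{i\theta}$ and $y\ge0$. By Cauchy's theorem $L=L_0-L_1$, where $L_0$ and $L_1$ are the integrals along the rays from $0$ and from $1$ with direction $\pi/2-\theta/2$. The first is
$$L_0(t)=\frac i{\sqrt t}\int_0^\infty e^{-w^2}\Big(1-\frac{iw}{\sqrt t}\Big)^mdw,$$
a polynomial in $t^{-1/2}$ with no constant term.

For the second, on $u=1+we^{i(\psi-\theta/2)}$ we have
$$\operatorname{Re}(tu^2)=m+2w|t|\cos(\psi+\theta/2)+w^2|t|\cos2\psi .$$
For $\pi/2\le\psi\le3\pi/4$, both cosines are nonpositive and they do not vanish together. We may therefore rotate the ray to $\psi=3\pi/4$. Put $b=2|T|\cos(\pi/4-\theta/2)$, so that $b^2=2|T|(|T|+y)\ge2(1+y+y^2)$. Using $m!\le e\,m^{m+1/2}e^{-m}$,
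$$|L_1(t)|\le e^m\int_0^\infty w^me^{-mbw}dw\le e\,m^{-1/2}b^{-m-1}.$$

Since $\kappa>-1/2$, the transform is integrable on $\operatorname{Re}t=m$. Fourier inversion gives, for $x>0$ and by continuity for $x=0$,
$$F(x^2)=\frac{\Gamma(\kappa+1)}\pi\operatorname{Im}\int_m^{m+i\infty}t^{-\kappa-1}\{L_0(t)-L_1(t)\}e^{-tx^2}dt .$$
The integrand containing $L_0$ is $O(|t|^{-\nu-1})$ on $\operatorname{Re}t\ge m$, so its path can be moved to $[m,\infty)$. There $\operatorname{Im}L_0(t)=\frac12\sqrt{\pi/t}\,p_m(t/m)$. This proves (A.1) with $q_m(y)=-2\sqrt{m/\pi}\,T^{-\kappa-1}L_1(mT)$. The bound (A.2) follows from $e\sqrt{2/\pi}<3$. ∎

For $T\ge2$, let $r=r(T)=\frac12(1-\sqrt{1-2/T})$, which solves $2Tr(1-r)=1$. Define
$$S(T)=\begin{cases}\frac12\{T-1-\log(2T)\},&1\le T\le2,\\ Tr^2+\log(1-r),&T\ge2.\end{cases}$$
Then $S$ is continuous and increasing, $S'=r^2$ on $[2,\infty)$, and $S(\infty)=0$. Put
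$$\ell=m^{-2/3},\qquad T_0=2-6\ell .$$

**Lemma 4.**

- (a) *For $T\ge2$, $\;e^{-m/(2T)}\le e^{mS(T)}\le p_m(T)\le C\sqrt m\,e^{mS(T)}$.*
- (b) *For $1\le T\le2$, $\;|p_m(T)|\le\sqrt e\,m^{1/4}e^{mS(T)}$.*
- (c) *For large $m$, $p_m>0$ on $[2-\ell,2]$ and $p_m\le-e^{mS}$ on $[T_0-\ell,T_0+\ell]$.*

*Proof.* (a) Since $\log(1-r)\ge-2r\log2$ on $[0,1/2]$, we have $S(T)\ge-(\log2)^2/T\ge-1/(2T)$.

Let $t=mT$ and $P_k=H_k(\sqrt t)/(2\sqrt t)^k$. Then $P_0=P_1=1$ and $P_{k+1}=P_k-kP_{k-1}/(2t)$. The function $l(k)=\frac12(1+\sqrt{1-2k/t})$ decreases on $[0,m]$ and satisfies $l=1-k/(2tl)$. Induction gives $P_{k+1}/P_k\ge l(k)$ for $k<m$. Since $\frac{d}{dk}\{kS(t/k)\}=\log l(k)$, it follows that
$$\log p_m(T)\ge\int_0^m\log l(k)\,dk=mS(T).$$

For the upper bound, write $p_m(T)=\sqrt{t/\pi}\int_{\mathbb R}e^{tu^2}(1-u)^mdy$ with $u=iy$, and shift the line to $u=r+iy$. As $1-r\ge1/2$,
$$p_m(T)\le e^{mS(T)}\sqrt{mT/\pi}\int_{\mathbb R}\big\{e^{-Ty^2}(1+4y^2)^{1/2}\big\}^mdy .$$
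The expression in braces is at most $1$, and its integral is at most $CT^{-1/2}$.

(b) Combine $|H_m(x)|\le(2^mm!)^{1/2}e^{x^2/2}$ [17, 18.14.9] with $m!\le e\,m^{m+1/2}e^{-m}$.

(c) The Plancherel–Rotach formula [21, Theorem 8.22.9] states that, uniformly for bounded $s$,
$$e^{-x^2/2}H_m(x)=(2\pi)^{1/4}(2^mm!)^{1/2}m^{-1/12}\{\mathrm{Ai}(s)+o(1)\},\qquad x=\sqrt{2m+1}+2^{-1/2}m^{-1/6}s .$$
Hence $p_m(T)e^{-mS(T)}=\sqrt{2\pi}\,m^{1/6}\{\mathrm{Ai}(s)+o(1)\}$ for $T=2+2s\ell$ and bounded $s\le0$. The first two zeros of the Airy function are $-2.33\ldots$ and $-4.08\ldots$. It is therefore positive on $[-1/2,0]$ and negative on $[-7/2,-5/2]$. ∎

### A.3. Proof of Theorem 1

Fix $n$ sites and real weights $a_i$. Put $h(T)=\Sigma(mT)$, with $\Sigma$ as in Lemma 2. This function is entire, bounded on $\operatorname{Re}T\ge0$ and nonnegative on $(0,\infty)$. By Lemma 3,
$$C_m\sum_{i,j}a_ia_j\phi_{m+1}(\|\boldsymbol s_i-\boldsymbol s_j\|)=P+\int_1^2T^{-\nu-1}p_mh\,dT+\operatorname{Re}\int_0^\infty q_m(y)h(1+iy)\,dy, \tag{A.3}$$
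where $P=\int_2^\infty T^{-\nu-1}p_mh\,dT\ge0$.

Let $\operatorname{Re}T>0$. For every real $K\ge\max\{m,|T|^2/\operatorname{Re}T\}$, Lemma 2 gives $h(K)\ge|h(T)|/n$, and Lemma 4(a) gives $p_m(K)\ge e^{-1/2}$. Integrating against $K^{-\nu-1}$ yields
$$|h(T)|\le\sqrt e\,\nu\,nP\,\max\{m,|T|^2/\operatorname{Re}T\}^\nu . \tag{A.4}$$

On $[1,2]$, $S$ is convex and $S(2)-S(1)>0.153$. Hence $\int_1^2e^{mS}dT\le e^{mS(2)}/(0.153m)$. By Lemma 4(b) and (A.4), the second term of (A.3) has modulus at most $18\nu nPm^{\nu-3/4}e^{mS(2)}$.

By (A.2), (A.4) and $m\ge\nu+10$, the third term has modulus at most
$$3\sqrt e\,\nu nPm^\nu2^{-m/2}\int_0^\infty(1+y)^{-5}dy\le2\nu nPm^{\nu-3/4}e^{mS(2)} .$$
Here we used $2^{-m/2}=e^{mS(1)}$ and $m^{3/4}e^{-0.153m}\le1.3$ for $m\ge10$.

As $e^{S(2)}=\sqrt e/2$, the hypothesis makes (A.3) nonnegative. Monotonicity in $\mu$ gives the first assertion.

If $\nu\le1/2$ and (3.1) holds, take $m=\lfloor\mu\rfloor-1>5.2\log n+9>12$. Then $20\nu m^{\nu-3/4}\le5.4$, while $(2/\sqrt e)^m\ge5.6\,n$. ∎

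### A.4. Proof of Theorem 2

*Part 1.* If $C\ge1$, the claim is trivial when $d=2$ or $n<6^d$. By monotonicity in $d$, it is enough to treat $d=2j+1\ge3$ and $n\ge6^d$.

We first need a quantitative form of the differentiability of radial positive definite functions [19, 10]. Let $F$ be continuous, radial and positive definite in $\mathbb R^{2j+1}$, and let it vanish beyond radius $R$. Schoenberg's representation gives a continuous $F_1$ with $|F_1|\le F(0)$ such that
$$u^{j-1/2}F(\sqrt u)=\frac1{B(1/2,j)}\int_0^uF_1(\sqrt v)\,v^{-1/2}(u-v)^{j-1}dv .$$
The $j$th derivative of the right side is continuous for $u>0$ and bounded by $j!\,F(0)u^{-1/2}$. Taylor's formula at $u=R^2$ then gives
$$|F(x)|\le F(0)\,(R^2/x^2-1)^j,\qquad0<x\le R. \tag{A.5}$$

Let $\mu=\mu_{d,n}$ and $\rho=n^{-1/d}\le1/6$. Let $\eta_a$ be the uniform probability density on the centered ball of radius $a$, and let $v_d$ be the volume of the unit ball. Put $k=\phi_\mu\cdot(\eta_1*\eta_1)$.

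Lemma 1, applied to $\phi_\mu$ and $g(\boldsymbol s)=e^{i\boldsymbol z\cdot\boldsymbol s}\eta_1(\boldsymbol s)$, shows that $\tilde k\ge-1/(n-1)$. Hence
$$F=k*\eta_\rho*\eta_\rho+\frac{\eta_\rho*\eta_\rho}{n-1}$$
is positive definite. It vanishes beyond radius $1+2\rho$, and $F(0)\le3/v_d$.

Two unit balls with centers at distance at most $1$ share a ball of radius $1/2$. So $k\ge2^{-d}\phi_\mu(1-\rho)/v_d$ on the ball of radius $1-\rho$, and $F(1-3\rho)$ obeys the same lower bound. By (A.5),
$$\phi_\mu(1-\rho)\le3\cdot2^d(40\rho)^j .$$

On the other hand, restricting (2.1) to $u\ge1-\rho/2$ gives $\phi_\mu(1-\rho)\ge c\rho^\kappa(\rho/2)^\mu/\mu$. Since $\mu\le\lambda$, we obtain $\rho^{\mu+\kappa-j}\le C^d$. Taking logarithms gives $\mu\ge j-\kappa-Cd^2/\log n$.

*Part 2.* The upper bound follows from $\mu_{d,n}\le\lambda$ and Theorem 1. For the lower bound, let $C_0\ge1$ be the constant of part 1 and put $d'=\min\{d,\lfloor\log n/(4C_0)\rfloor\}$. If $d'\ge8C_0$, then
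$$\mu_{d,n}\ge\mu_{d',n}\ge d'/4-C_0\ge d'/8 .$$
Otherwise $\min\{d,\log n\}$ is bounded, and $\mu_{d,n}\ge1$ suffices. ∎

### A.5. An equilibrium potential

Both parts of Theorem 3 use one Green potential in the external field $S$. The use of such potentials to find sharp exponential rates comes from rational approximation [13]. The superposition (A.6) below is modeled on the formula of Buyarov and Rakhmanov [7].

For $\operatorname{Re}T\ge0$, let $\omega(T)=\frac2\pi\operatorname{Re}\arcsin T$. This function is continuous with values in $[0,1]$. It equals $0$ on the imaginary axis and $1$ on $[1,\infty)$, and it is harmonic elsewhere. It is therefore superharmonic in the open half-plane. It is also Hölder continuous of order $1/2$, because $|\nabla\omega|\le|1-T|^{-1/2}$ off $[1,\infty)$.

Let $\sigma$ be the measure on $(2,\infty)$ with $\sigma((x,\infty))=r(x)^2$, and define
$$V(T)=\int_2^\infty\!\!\int_2^x\omega(T/b)\,\frac{b\,db}{\sqrt{x^2-b^2}}\;\sigma(dx). \tag{A.6}$$
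Under the substitution $x=2/(1-y^2)$, $\sigma$ becomes $\frac12(1-y)\,dy$ on $(0,1)$. The total mass of the mixture (A.6) is thus $\int\sqrt{x^2-4}\,\sigma(dx)=\gamma$, by (3.2).

It follows that $0\le V\le\gamma$, that $V(\bar T)=V(T)$, and that $V=0$ on the imaginary axis. Moreover, $V$ is superharmonic in $\operatorname{Re}T>0$ and harmonic in $\Omega=\{\operatorname{Re}T>0\}\setminus[2,\infty)$, and
$$|V(T)-V(T')|\le C|T-T'|^{1/2}. \tag{A.7}$$

**Lemma 5.**

- (a) *$V=\gamma+S$ on $[2,\infty)$, and $TV'(T)$ is bounded on $(0,\infty)$.*
- (b) *For $1\le T<2$, $\;0\le V(T)-\gamma-S(T)\le C(2-T)^{3/2}\log\frac e{2-T}$.*
- (c) *For real $\xi$ with $|\xi-1|\le0.01$, and $m\ge2\nu+4$,*
$$\int_0^\infty(1+y)^{2\nu+2}|q_m(y)|\,e^{-mV(\xi(1+iy))}dy\le Ce^{-0.39m}.$$

*Proof.* (a) On the positive axis, $\omega(T/b)$ has derivative $\frac2\pi(b^2-T^2)^{-1/2}$ for $T<b$ and $0$ for $T>b$. Integrating in $b$ gives $V'(T)=\sigma((T,\infty))=r(T)^2$ for $T\ge2$, and
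$$V'(T)=\frac2\pi\int_2^\infty\arctan\sqrt{\frac{x^2-4}{4-T^2}}\;\sigma(dx)\le\frac14,\qquad0\le T<2. \tag{A.8}$$
Now use $V(+\infty)=\gamma$, $S(\infty)=0$ and $Tr(T)^2\le1/2$.

(b) On $[0,2)$, $V'$ is a mixture of the functions $(b^2-T^2)^{-1/2}$, so it is increasing and convex. By (A.8), it tends to $1/4$ at $2$. Since $\arccos(1-y^2)\ge\sqrt2\,y$,
$$V(1)\ge V'(0)=\frac1\pi\int_0^1(1-y)\arccos(1-y^2)\,dy\ge\frac{\sqrt2}{6\pi}>0.075 .$$

Let $D=V-\gamma-S$ on $[1,2]$. Then $D(2)=0$ and $D(1)>0.075-0.380+0.346>0$. The derivative $D'=V'-\frac12+\frac1{2T}$ is convex and vanishes at $2$, so $\{D'\le0\}$ is an interval ending at $2$. The minimum of $D$ is therefore attained at an endpoint, and $D\ge0$.

For the upper bound, use $S'\le1/4$, (A.8) and $\sqrt{x^2-4}\ge2y$:
$$-D'(T)\le\tfrac14-V'(T)\le\int_0^1\min\Big\{1,\frac{\sqrt{2-T}}y\Big\}dy\le\sqrt{2-T}\,\log\frac e{2-T}.$$
Integration from $T$ to $2$ completes (b).

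(c) Harnack's inequality in the disc $|T-1|<1$ gives $V\ge0.06$ on $|T-1|\le1/9$. Put
$$E(y)=\{2(1+y+y^2)\}^{-1/2}e^{-V(\xi(1+iy))}.$$
For $y\le0.1$, $E(y)\le2^{-1/2}e^{-0.06}<e^{-0.39}$. For $y\ge0.1$, $E(y)\le2.22^{-1/2}<e^{-0.39}$. Also $E(y)\le(1+y)^{-1}$. Hence $E^m\le Ce^{-0.39m}(1+y)^{-2\nu-4}$, and (A.2) gives the claim. ∎

### A.6. Proof of Theorem 3

Throughout, $m$ is large and $\varepsilon=m^{-2}$. By (A.7), $mV$ changes by $O(1)$ over distances $O(\varepsilon)$.

**Part 1.** We return to (A.3). If $P=0$, then $h\equiv0$ by (A.4). So we may normalize $P=1$. Assume that $\Delta=\gamma m-\log n\ge0$, and put
$$U(T)=mV(T)-\gamma m+\{1-\omega(T/2)\}\Delta .$$
This function is bounded and continuous on $\operatorname{Re}T\ge0$, and harmonic in the simply connected domain $\Omega$. It equals $-\log n$ on the imaginary axis and $mS$ on $[2,\infty)$. Hence there is a holomorphic function $F$ in $\Omega$ with
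$$|F(T)|=|h(T+\varepsilon)|\,e^{U(T)}\,|1+T|^{-2\nu-2}.$$
Its modulus extends continuously to the boundary and is $O(|T|^{-2})$ at infinity.

On the imaginary axis, (A.4) gives $|F(iy)|\le m^C/(1+y^2)$. For $x\ge2$, Lemma 4(a) and the monotonicity of $S$ give
$$|F(x)|\le(x+\varepsilon)^{-\nu-1}p_m(x+\varepsilon)h(x+\varepsilon),$$
and the right side has integral at most $P=1$. Thus $\int_{\partial\Omega}|F|\,|dT|\le m^C$, with the slit counted twice.

Cauchy's formula, applied on contours that approach $\partial\Omega$, yields $|F(T)|\le m^C/\operatorname{dist}(T,\partial\Omega)$. We use this bound at $T-\varepsilon$.

For $1\le T\le2-\ell$, we have $1-\omega((T-\varepsilon)/2)\ge\frac2\pi\arccos(1-\ell/2)\ge\frac12m^{-1/3}$. By Lemmas 4(b) and 5(b),
$$|p_m(T)h(T)|\le m^Ce^{m\{S(T)+\gamma-V(T)\}}e^{-\Delta m^{-1/3}/2}\le m^Ce^{-\Delta m^{-1/3}/2}.$$
On $[2-\ell,2]$ we have $p_mh\ge0$, by Lemma 4(c). On the vertical line,
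$$|h(1+iy)|\le m^C(1+y)^{2\nu+2}e^{\gamma m-mV(1+iy)},$$
so Lemma 5(c) bounds the last term of (A.3) by $m^Ce^{-0.01m}$.

Altogether, (A.3) is at least $1-m^Ce^{-\Delta m^{-1/3}/2}-m^Ce^{-0.01m}$. For a suitable $C_1$ and all large $m$, this is positive whenever
$$\log n\le\gamma m-C_1m^{1/3}\log m .$$
For such $m$ we have $\mu_{d,n}\le m+1$ in every dimension, which proves part 1.

**Part 2.** We construct a test function that isolates the first negative arch of $p_m$.

*Step 1: a holomorphic function of the right size.* We use the one-point case of the Ohsawa–Takegoshi theorem [16]. It states that, if $\psi$ is subharmonic in the unit disc and $\psi(0)>-\infty$, then some holomorphic $f_0$ satisfies $f_0(0)=e^{\psi(0)/2}$ and $\int|f_0|^2e^{-\psi}\le C$. The integral is over the disc and $C$ is absolute.

Put $T_1=T_0+2\varepsilon$. Apply the theorem to $-mV$ through the map $T\mapsto(T-T_1)/(T+T_1)$. This gives $f_0$, holomorphic in $\operatorname{Re}T>0$, with
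$$f_0(T_1)=e^{-mV(T_1)/2},\qquad\int_{\operatorname{Re}T>0}|f_0|^2e^{mV}|T+T_1|^{-4}\le C .$$
The mean value inequality on discs of radius $\varepsilon$ gives $|f_0(T)|^2\le Cm^4|2+T|^4e^{-mV(T)}$ for $\operatorname{Re}T>\varepsilon$. Set
$$f(T)=(2+T)^{-4}\big\{f_0(T+2\varepsilon)+\overline{f_0(\bar T+2\varepsilon)}\big\}.$$
Then $f$ is holomorphic in $\operatorname{Re}T>-\varepsilon$ and real on the real axis, and
$$|f(T)|\le m^C|2+T|^{-2}\quad(\operatorname{Re}T>-\varepsilon),\qquad|f(T)|^2\le m^Ce^{-mV(T)}\quad(\operatorname{Re}T\ge0). \tag{A.9}$$

Also $f(T_0)^2\ge ce^{-mV(T_0)}$. Cauchy's estimate gives $|f'|\le m^Ce^{-mV(T_0)/2}$ within distance $\varepsilon$ of $T_0$. Hence, for some $C_2\ge2$,
$$f(T)^2\ge ce^{-mV(T_0)}\qquad\text{for real }T\text{ with }|T-T_0|\le m^{-C_2}. \tag{A.10}$$

*Step 2: localization.* Let $\operatorname{sinc}z=(\sin z)/z$ and $k=\lceil B\log m\rceil$, where the constant $B$ is chosen below. Define
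$$G(T)=f(T)\,\zeta(T)^k,\qquad\zeta(T)=\operatorname{sinc}\Big(\frac{12}\ell\log\frac{1+T}{1+T_0}\Big).$$
For real $T\ge0$ with $|T-T_0|\ge\ell/2$, we have $|\zeta(T)|\le1/2$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, we have $|\zeta|\le e^{6\pi/\ell}$ on $\operatorname{Re}T>-1$. On the interval in (A.10), $\zeta^{2k}\to1$ uniformly.

For real $\xi$ with $|\xi-1|\le1/m$, consider
$$J(\xi)=\int_1^\infty T^{-\nu-1}p_m(T)G(\xi T)^2dT+\operatorname{Re}\int_0^\infty q_m(y)G(\xi(1+iy))^2dy .$$
We split $J(\xi)$ into three contributions. The constants $C$ in their bounds do not depend on $B$.

- On $|T-T_0|\le\ell$, the integrand is nonpositive by Lemma 4(c). Keep only the subinterval $|\xi T-T_0|\le m^{-C_2}$, where $mS(T)=mS(T_0)+O(1)$. By (A.10) and Lemma 5(b), the contribution is at most $-m^{-C}e^{m\{S(T_0)-V(T_0)\}}\le-m^{-C}e^{-\gamma m}$.
- On the rest of $[1,\infty)$, we have $|\xi T-T_0|\ge\ell/2$. Lemma 5(a) gives $mV(\xi T)=mV(T)+O(1)$, and $S-V\le-\gamma$ by Lemma 5(a,b). By Lemma 4 and (A.9), the contribution has modulus at most $m^C4^{-k}e^{-\gamma m}$.
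- By (A.9) and Lemma 5(c), the second integral has modulus at most $m^Ce^{12\pi k/\ell}e^{-0.39m}$.

Since $\gamma<0.38$, we can fix $B$ so that, for all large $m$,
$$J(\xi)\le-m^{-C}e^{-\gamma m}\qquad\text{whenever }|\xi-1|\le1/m. \tag{A.11}$$

*Step 3: the sites.* Define $g(u)=\frac1{2\pi i}\int_{\operatorname{Re}T=-\varepsilon/2}e^{Tu}G(T)\,dT$. By (A.9), $g$ is real, vanishes for $u<0$, and satisfies $|g(u)|\le m^Ce^{6\pi k/\ell}e^{-\varepsilon u/2}$. Therefore
$$G(T)=\int_0^\infty e^{-Tu}g(u)\,du\quad(\operatorname{Re}T\ge0),\qquad\|g\|_1^2\le\exp(Cm^{2/3}\log m).$$

For $\xi>0$, put
$$I(\xi)=\int_0^\infty\!\!\int_0^\infty\phi_{m+1}\big(\sqrt{\xi(u+u')/m}\big)g(u)g(u')\,du\,du' .$$
Always $|I(\xi)|\le\|g\|_1^2$. For $|\xi-1|\le1/m$, Lemma 3 gives $C_mI(\xi)=J(\xi)$. Then (A.11) yields
$$I(\xi)\le-\delta_m\|g\|_1^2,\qquad\delta_m=\exp(-\gamma m-Cm^{2/3}\log m).$$

As in Ressel's proof of Schoenberg's theorem [18], we pass to $\mathbb R^d$ using Gaussian vectors. Let $N_u$ be the centered normal density with covariance $uI_d/(md)$, and put $g_d=\int_0^\infty N_u\,g(u)\,du$. Then $\|g_d\|_1\le\|g\|_1$ and
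$$Q_{\phi_{m+1}}(g_d)=\mathbb E\,I(\xi),\qquad\xi\sim\chi^2_d/d .$$

If $d\ge4m^3$, the Chernoff bound gives $\mathbb P(|\xi-1|>1/m)\le2e^{-d/(8m^2)}\le2e^{-m/2}=o(\delta_m)$. Hence $Q_{\phi_{m+1}}(g_d)\le-\frac12\delta_m\|g\|_1^2$. By Lemma 1, $\phi_{m+1}\notin\Phi_{d,n}$ as soon as $n>1+2/\delta_m$.

Finally, take $m=\lfloor\gamma^{-1}\log n-C_3(\log n)^{2/3}\log\log n\rfloor$ with $C_3$ large. For large $n$, we have $n>1+2/\delta_m$ and $4m^3\le75(\log n)^3\le d$. So $\mu_{d,n}>m+1$. ∎

### A.7. Proof of Theorem 4

Write $\mu=\lambda-\varepsilon$, with $\varepsilon>0$ small. Termwise Laplace inversion in (2.2) gives
$$f_\mu(z)=\frac{\Gamma(\mu)}{2\pi i}\int_{1-i\infty}^{1+i\infty}e^ww^{-\mu}(w^2+z^2)^{-\lambda}dw .$$
Deform the line into three Hankel loops around the horizontal cuts ending at $0$ and $\pm iz$. On each loop, expand the factors that are regular at the end of the cut. This gives the known expansion [8, 6], uniformly for small $\varepsilon$:
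$$f_\mu(z)=z^{-2\lambda}\big\{1+\rho_\varepsilon z^\varepsilon\cos(z-\theta)+O(z^{\varepsilon-1})\big\},\qquad z\ge1. \tag{A.12}$$
Here $\rho_\varepsilon=2^{1-\lambda}\Gamma(\mu)/\Gamma(\lambda)$ and $\theta=\pi(\lambda+\mu)/2$. We take $\varepsilon\le\min\{\nu/2,1/4\}$, so that $f_\mu$ is integrable in $\mathbb R^d$.

Fix $\alpha>2^{1-\lambda}$ and set $R=(2^{\lambda-1}\alpha)^{1/\varepsilon}$. As $\varepsilon\to0$, we have $R\to\infty$ and $\rho_\varepsilon(tR)^\varepsilon\to\alpha$ for every fixed $t>0$. Constants may now depend on $d$ and $\alpha$ as well. We prove that, for small $\varepsilon$:

- (i) if $\alpha<1$, then $\phi_\mu\in\Phi_{d,n}$ for $n\le cR^{(d-1)/2}$;
- (ii) if $\alpha>1$, then $\phi_\mu\notin\Phi_{d,n}$ for $n\ge CR^{(d-1)/2}$.

Since $\varepsilon\log R^{(d-1)/2}=A+\frac{d-1}2\log\alpha$, letting $\alpha\to1$ proves the theorem.

*Proof of (i).* Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $M=R,2R,4R,\ldots$, put
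$$E_M(z)=\rho_\varepsilon z^{\varepsilon-2\lambda}\cos(z-\theta)\,\{\chi(z/(2M))-\chi(z/M)\}.$$
We claim that
$$f_\mu(z)-\sum_ME_M(z)\ge c(1+z)^{-2\lambda},\qquad z\ge0. \tag{A.13}$$
Beyond a fixed $z_0$, this follows from (A.12) and $\rho_\varepsilon(2R)^\varepsilon\to\alpha<1$. On $[0,z_0]$, the sum vanishes and $f_\mu\to f_\lambda$ uniformly, so it suffices that $f_\lambda>0$. By [9], ${}_1F_2(a;b,b';-z^2/4)$ is strictly positive when $(b,b')$ lies in the open segment joining $(a+\frac12,2a)$ and $(2a,a+\frac12)$. This applies to $a=\lambda>1$ and $(b,b')=(\frac{3\lambda}2,\frac{3\lambda+1}2)$, and proves (A.13).

Fix $n$ sites and real weights $a_j$. Put
$$a(\boldsymbol z)=\sum_ja_je^{i\boldsymbol z\cdot\boldsymbol s_j},\qquad N=\int(1+\|\boldsymbol z\|)^{-2\lambda}|a(\boldsymbol z)|^2d\boldsymbol z .$$
Choose a real, radial, smooth and compactly supported $\psi$ with $\tilde\psi\ne0$ on $\|\boldsymbol z\|\le4$. The function $u_M(\boldsymbol s)=\sum_ja_jM^d\psi(M(\boldsymbol s-\boldsymbol s_j))$ is supported on a set of volume at most $CnM^{-d}$. Also $|\tilde\psi(\boldsymbol z/M)|^2\le CM^{2\lambda}(1+\|\boldsymbol z\|)^{-2\lambda}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
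$$\|u_M\|_1^2\le CnM^{-d}\|u_M\|_2^2\le CnM^{2\lambda-d}N .$$

Next, $\int E_M|a|^2=Q_{k_M}(u_M)$, where
$$k_M(\boldsymbol s)=\int e^{i\boldsymbol z\cdot\boldsymbol s}E_M(\|\boldsymbol z\|)\,|\tilde\psi(\boldsymbol z/M)|^{-2}d\boldsymbol z .$$
This kernel obeys the dispersive bound of the wave equation,
$$\|k_M\|_\infty\le CM^{\varepsilon-2\lambda+(d+1)/2}.$$
To see this, use polar coordinates. For $\|\boldsymbol s\|\ge1/2$, the spherical mean of $e^{i\boldsymbol z\cdot\boldsymbol s}$ is $O(M^{-(d-1)/2})$ on the support of $E_M$. For $\|\boldsymbol s\|\le1/2$, the phases $\boldsymbol z\cdot\boldsymbol s\pm\|\boldsymbol z\|$ have radial derivative at least $1/2$ in modulus, and repeated integration by parts gains any power of $M$.

Summing over $M$, and using that $R^\varepsilon$ is constant,
$$\sum_M\Big|\int E_M|a|^2\Big|\le CnN\sum_MM^{\varepsilon-(d-1)/2}\le CnR^{-(d-1)/2}N .$$
With (A.13), this gives $\int f_\mu|a|^2\ge(c-CnR^{-(d-1)/2})N$. The left side is a positive multiple of $\sum_{i,j}a_ia_j\phi_\mu(\|\boldsymbol s_i-\boldsymbol s_j\|)$, which proves (i).

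*Proof of (ii).* The sites will concentrate near thin parallel plates at unit spacing. This is a variant of Knapp's example from Fourier restriction theory (see [20]).

Fix an integer $p>\nu$. Fix also an integer $K\ge2$ and a number $\eta>0$ such that $\alpha(1-1/K)>1+\alpha\eta^2$. Write $\boldsymbol z=(z_1,\boldsymbol z')$ and define
$$D(z_1)=\sum_{j=1}^Ke^{ij(z_1-\theta-\pi)},\qquad\tau(z_1)=(1-e^{iz_1/R})^pD(z_1),$$
$$k(\boldsymbol s)=\int e^{i\boldsymbol z\cdot\boldsymbol s}f_\mu(\|\boldsymbol z\|)\,|\tau(z_1)|^2d\boldsymbol z .$$

Suppose that $\phi_\mu\in\Phi_{d,n}$. Since $\tau$ is a combination of $(p+1)K$ exponentials, $k$ is positive semidefinite on every set of $n'=\lfloor n/((p+1)K)\rfloor$ sites. By (A.12) and $2\lambda=d+2\nu$,
$$|k(\boldsymbol 0)|\le C\int(1+\|\boldsymbol z\|)^{\varepsilon-2\lambda}\min\{1,\|\boldsymbol z\|/R\}^{2p}d\boldsymbol z\le CR^{-2\nu}.$$

Define $g$ by $\tilde g(\boldsymbol z)=b_1(z_1/R)\,b_2(\boldsymbol z'/\sqrt R)$, where $b_1$ and $b_2$ are fixed nonzero smooth functions with compact support in $(1,2)$ and in the ball of radius $\eta$, respectively. The norm $\|g\|_1$ does not depend on $R$.

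On the support of $\tilde g$, we have $0\le\|\boldsymbol z\|-z_1\le\eta^2/2$. For small $\varepsilon$, (A.12) then gives
$$f_\mu(\|\boldsymbol z\|)\le z_1^{-2\lambda}\{1+\alpha\eta^2+\alpha\cos(z_1-\theta)\}.$$
The function $|D(z_1)|^2\{1+\alpha\eta^2+\alpha\cos(z_1-\theta)\}$ is a fixed trigonometric polynomial in $z_1-\theta$. Its mean is $K(1+\alpha\eta^2)-\alpha(K-1)<0$. The remaining factor, $z_1^{-2\lambda}|1-e^{iz_1/R}|^{2p}|\tilde g|^2$, is $R^{-2\lambda}$ times a fixed, nonzero, nonnegative function of $(z_1/R,\boldsymbol z'/\sqrt R)$. By the Riemann–Lebesgue lemma,
$$Q_k(g)=\int f_\mu|\tau|^2|\tilde g|^2\le-cR^{-2\lambda+(d+1)/2}=-cR^{-2\nu-(d-1)/2}.$$
If $n'\ge2$, Lemma 1 forces $n'-1\le CR^{(d-1)/2}$. In either case $n\le CR^{(d-1)/2}$, which proves (ii). ∎
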